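# Singleton strata and the power of reduced-order conditional independence tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence tests based on JMI and CIFE are calibrated by permuting within strata, which never moves an observation that is alone in its stratum. We ask what such observations contribute to power. For two binary variables and a growing conditioning set we find the limiting local power of these tests, under positivity and non-degeneracy conditions. We then consider a balanced model with additive conditional correlation and $k\to\infty$ independent uniform binary conditioning variables, where $k\le c_0\log_2 n$ and $c_0<2$. There the CIFE test is asymptotically maximin among all within-strata permutation tests. It matches the best permutation test tailored to the true alternative exactly when $nk=o(2^k)$. If $n=o(2^k)$, every test that discards singletons has trivial worst-case power at the same signal strength.

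**Keywords:** conditional independence · reduced-order dependence measure · permutation test · sparse contingency table · asymptotic optimality.

## 1 INTRODUCTION

Suppose that predictors $Z=(Z_1,\dots,Z_k)$ of an outcome $Y$ have been selected, and that $n$ observations are available to decide whether a candidate $X$ should join them. This is a test of $H_0: X\perp Y\,|\,Z$. For large $k$ the strata $\{Z=z\}$ are nearly empty, and tests based on Conditional Mutual Information (CMI) lose power. Kubkowski, Łazęcka and Mielniczuk [12] therefore studied the reduced-order measures $J^{\beta,\gamma}$ of [5], which include Joint Mutual Information (JMI) and Conditional Infomax Feature Extraction (CIFE). Their test computes JMI from three-way tables, but calibrates it by permuting $X$ within the full strata.

A *singleton*, that is, an observation alone in its stratum, is fixed by all these permutations and contributes nothing to CMI. It does enter the three-way tables. We ask whether singletons add power to the test, and how much they can add at best. For binary $X$ and $Y$ we obtain two answers.

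First, singletons help to choose the direction in which the test looks. Theorem 1 shows, under positivity and non-degeneracy conditions, that the test behaves locally as a one-sided linear test whose scores are marginal log odds ratios. The direction can be exactly right, and under Simpson's reversal it can be exactly wrong.

Second, in a balanced model CIFE uses singletons as well as any permutation test can. Theorem 2 gives the exact limiting maximin power of permutation tests, for sparse and dense strata alike, and shows that CIFE attains it. The theorem also covers expansions of every fixed higher order. Corollary 2 describes the influence of $\beta$ and $\gamma$ on power in this model, a topic left open in [12].

The limit laws in [12], [13] and [14] concern a fixed table. For a growing number of strata, optimal rates against unrestricted alternatives are known up to constants [6], [11]. The tests that attain them use only strata with at least four observations. It is also known that valid tests need repeated values of $Z$ to have power [10], and local permutation tests are compared with a Neyman–Pearson oracle in [7]. For a common odds ratio of known sign, optimality of the conditional Cochran–Mantel–Haenszel (CMH) test goes back to Birch [3]. CMI, CMH and the tests of [6], [11] all discard singletons, so in the sparse case of Theorem 2 their worst-case power is trivial where that of CIFE is not.

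The idea of letting a permutation-invariant part of the data choose the statistic is classical [8], and concordant matched pairs were used for estimation in [16]. Our upper bounds on power use averaging over spheres [18] in a conditional form, as in [1], and the second moment method [9].

## 2 PRELIMINARIES

### 2.1 Reduced-Order Statistics

Throughout, $X,Y\in\{0,1\}$ and $Z$ has a finite range. We observe $n$ independent copies $(X_i,Y_i,Z^{(i)})$. Their law and $k$ may depend on $n$. By the chain rule,

$$
\begin{aligned}
J^{\beta,\gamma}&=I(X,Y)-\beta\sum_s I(X,Z_s)+\gamma\sum_s I(X,Z_s|Y)\\
&=(1-k\gamma)I(X,Y)+\gamma\sum_s I(X,Y|Z_s)+(\gamma-\beta)\sum_s I(X,Z_s).
\end{aligned}\tag{1}
$$

JMI corresponds to $\beta=\gamma=1/k$ and CIFE to $\beta=\gamma=1$. Permuting $X$ within strata does not change the sample version of the last sum. Hence the permutation test does not depend on $\beta$, and we drop that sum. We also consider the truncated Möbius expansions of CMI (see [13]),

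$$
J_r=\sum_{S\subseteq\{1,\dots,k\},\,|S|\le r}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}I(X,Y|Z_{S'}),\tag{2}
$$

so that $J_1$ is CIFE.

Let $\chi(x,y)=(-1)^{x+y}$. For a $2\times2$ table $q$, with $+$ denoting summation, put

$$
F(q)=\sum_{x,y}q(x,y)\ln\frac{q(x,y)\,q(+,+)}{q(x,+)\,q(+,y)},\qquad \ell(q)=\sum_{x,y}\chi(x,y)\ln q(x,y).
$$

Thus $\ell(q)$ is the log odds ratio, and it is also the derivative of $F$ in the direction $\chi$.

For a set $A$ of strata let $p_A(x,y)=P(X=x,Y=y,Z\in A)$, with sample version $\hat p_A$. After multiplication by $n$, the sample versions of (1) and (2) have the form

$$
T=n\sum_{A\in\mathcal A}\lambda_AF(\hat p_A)\tag{3}
$$

for a finite family $\mathcal A$ and real weights $\lambda_A$. In (1) the whole range of $Z$ has weight $1-k\gamma$, and each set $\{z_s=a\}$ has weight $\gamma$. Define

$$
W=\sum_A|\lambda_A|,\qquad L(z)=\sum_{A\ni z}\lambda_A\,\ell(p_A),\qquad \theta(z)=\ell(p_{\{z\}}).
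$$

We call $L$ the *score* of $T$. The hypothesis $H_0$ says that $\theta\equiv0$. We assume that for a fixed $\delta>0$:

**(A)** $p(x,y|z)\ge\delta$ for all $x,y,z$, and $P(Z\in A)\ge\delta$ for all $A\in\mathcal A$.

Positive constants $c,C$ do not depend on $n$.

### 2.2 Permutations within Strata

Let stratum $z$ have size $N_z$ and sample means $\bar X_z,\bar Y_z$. Put

$$
D_z=\sum_{i:Z^{(i)}=z}(X_i-\bar X_z)(Y_i-\bar Y_z),\qquad
V_z=\frac{N_z^2}{N_z-1}\bar X_z(1-\bar X_z)\bar Y_z(1-\bar Y_z),
$$

with $D_z=V_z=0$ if $N_z\le1$. A star marks a quantity computed after a uniform random permutation of $X$ within each stratum. The symbols $P^*,E^*$ refer to this permutation, with the data held fixed.

Let $\mathcal G$ be generated by the margins $n(x,z)$ and $n(y,z)$. Given $\mathcal G$, the $D_z^*$ are independent centred hypergeometric variables with variances $V_z$. The conditional law of $(D_z)$ is that of $(D_z^*)$ tilted by

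$$
\exp\sum_z\big[\theta(z)D_z-\kappa_z(\theta(z))\big],\qquad \kappa_z(u)=\ln E^*e^{uD_z^*}.\tag{4}
$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [17], and tilting preserves this property.

Fix $\alpha\in(0,1/2)$ and let $u_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. A test $\varphi$, viewed as a function of the cell counts, is *conditional* if $E^*\varphi^*\le\alpha$ for all margins. Conditional tests have level $\alpha$ on the whole of $H_0$. They include the within-strata permutation tests based on any statistic, and all similar tests of $H_0$ ([15], Section 4.3). We write $\varphi_T$ for the test that rejects when $T$ exceeds the $(1-\alpha)$-quantile of $T^*$, randomized at the quantile so that $E^*\varphi_T^*=\alpha$.

Sparsity is measured by

$$
\nu(z)=E(N_z-1)_+,\qquad M=\sum_z\nu(z),\qquad \pi=M/n.
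$$

For $n\ge2$ we have $\nu(z)\asymp\min(np(z),n^2p(z)^2)$. The expected fraction of observations that are not singletons lies between $\pi$ and $2\pi$. Let

$$
w(z)=\nu(z)\operatorname{Var}(X|Z=z)\operatorname{Var}(Y|Z=z),\qquad \langle a,a'\rangle_w=\sum_zw(z)a(z)a'(z),
$$

with norm $\|\cdot\|_w$. By (A), $w\asymp\nu$. Finally, put

$$
U_A=\sum_{z\in A}(D_z-D_z^*),\qquad \eta_A=\|\hat p_A-p_A\|_\infty+|U_A|/n.
$$

Then $\hat p_A^*=\hat p_A-(U_A/n)\chi$, and the segment joining $\hat p_A$ to $\hat p_A^*$ lies within $\eta_A$ of $p_A$.

**Lemma 1.** *Assume (A).*

*(i) $e^{-|u|}V_z\le\kappa_z''(u)\le e^{|u|}V_z$.*

*(ii) $EV_z=w(z)(1+O(|\theta(z)|))$. For every function $a$, the variances of $\sum_za(z)D_z$ and $\sum_za(z)V_z$ are at most $C\|a\|_w^2$.*

*(iii) $EU_A^2\le CM(1+\|\theta\|_w^2)$ and $E\eta_A^2\le C(1+\|\theta\|_w^2)/n$.*

*Proof.* (i) The inequality $|\kappa'''|\le\kappa''$ holds for a Bernoulli variable, hence for a sum of independent ones.

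(ii) Let $c_z=\operatorname{Cov}(X,Y|Z=z)$. It is the determinant of the table $p(\cdot,\cdot|z)$, so $|c_z|\le|\theta(z)|$. Given $N_z=m\ge2$, we have, with sums over the stratum,

$$
m^2(m-1)V_z=\sum_{i<j}1\{X_i\ne X_j\}\sum_{i'<j'}1\{Y_{i'}\ne Y_{j'}\}.
$$

Each of the $\binom m2^2$ products involves at most four observations. Its mean is therefore within $O(|c_z|)$ of its mean under independence, which is $4\operatorname{Var}(X|Z=z)\operatorname{Var}(Y|Z=z)$. This gives $EV_z$.

Deleting a singleton changes no $D_z$ or $V_z$. Deleting another observation affects only its own stratum, where it changes each of them by at most 1. The Efron–Stein inequality ([4], Theorem 3.1) thus bounds both variances by

$$
\sum_za(z)^2E[N_z1\{N_z\ge2\}]\le2\sum_za(z)^2\nu(z).
$$

(iii) As $ED_z=\nu(z)c_z$, the Cauchy–Schwarz inequality gives $(\sum_{z\in A}ED_z)^2\le CM\|\theta\|_w^2$. By (ii), both $\operatorname{Var}\sum_{z\in A}D_z$ and $E(\sum_{z\in A}D_z^*)^2=\sum_{z\in A}EV_z$ are at most $CM$. The bound for $\eta_A$ follows because $M\le n$. ∎

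**Lemma 2.** *Let $T$ and $\Psi$ be statistics, and let $\tau_n>0$ and $h_n$ be numbers. Suppose that $(T-T^*)/\tau_n=\Psi-\Psi^*+o_P(1)$, and that the conditional laws of $\Psi^*$ and $\Psi-h_n$ given $\mathcal G$ converge weakly to $N(0,1)$ in probability. Then $E\varphi_T=\Phi(h_n-u_\alpha)+o(1)$.*

*Proof.* By Markov's inequality, the $P^*$-probability that the remainder exceeds a given positive number in modulus is $o_P(1)$. Hence $P^*(T^*\ge T)$ and $P^*(T^*>T)$ both equal $1-\Phi(\Psi)+o_P(1)$. The test rejects if the first is below $\alpha$ and accepts if the second is above $\alpha$. So its power is $P(\Psi>u_\alpha)+o(1)$. ∎

## 3 POWER OF A GENERAL REDUCED-ORDER TEST

We consider local alternatives in the following sense.

**(B)** $\|\theta\|_\infty\to0$ and $\|\theta\|_w\to\Lambda\in(0,\infty)$.

This implies $M\to\infty$. Apart from (A), the law of $Z$ and the dependence of $X$ and of $Y$ on $Z$ are arbitrary. Part (i) below is the classical conditional Neyman–Pearson bound, which serves as a benchmark for part (ii).

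**Theorem 1.** *Assume (A) and (B).*

*(i) The greatest power of a conditional test against the given alternative tends to $\Phi(\Lambda-u_\alpha)$.*

*(ii) If $T$ has the form (3), $\|L\|_w>0$ and*

$$
\|L\|_\infty+W\sqrt\pi=o(\|L\|_w),\tag{5}
$$

*then*

$$
E\varphi_T=\Phi\!\left(\frac{\langle L,\theta\rangle_w}{\|L\|_w}-u_\alpha\right)+o(1).
$$

*Proof.* Let $\|a\|_w=1$ and $\|a\|_\infty\to0$, and put $\Psi=\sum_za(z)D_z$. For fixed $u$, (4) and Lemma 1(i) give

$$
\begin{aligned}
\ln E(e^{u\Psi}|\mathcal G)&=\sum_z[\kappa_z(\theta+ua)-\kappa_z(\theta)]\\
&=u\sum_za\theta V_z+\frac{u^2}2\sum_za^2V_z+o(1)\sum_z(a^2+\theta^2)V_z .
\end{aligned}
$$

The functions $a\theta$, $a^2$ and $\theta^2$ have $w$-norms tending to 0. By Lemma 1(ii) the right side is therefore $u\langle a,\theta\rangle_w+u^2/2+o_P(1)$. In the same way, $\ln E^*e^{u\Psi^*}=u^2/2+o_P(1)$. So $\Psi$ satisfies the distributional assumption of Lemma 2 with $h_n=\langle a,\theta\rangle_w$.

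By (4) and the Neyman–Pearson lemma, the best conditional test is $\varphi_\Psi$ with $a=\theta/\|\theta\|_w$. This proves (i).

For (ii) take $a=L/\|L\|_w$ and put

$$
R_A=nF(\hat p_A)-nF(\hat p_A^*)-U_A\,\ell(p_A).
$$

Then $T-T^*=\|L\|_w(\Psi-\Psi^*)+\sum_A\lambda_AR_A$. The entries of $p_A$ are at least $\delta^2$ and $0\le F\le\ln2$, so always $|R_A|\le Cn$. There are three cases.

- If $\eta_A\le\delta^2/2$, the mean value theorem gives $|R_A|\le C|U_A|\eta_A$.
- If $|U_A|/n>\delta^2/4$, the same inequality follows from $|R_A|\le Cn$.
- Otherwise $\|\hat p_A-p_A\|_\infty>\delta^2/4$, which has probability at most $8e^{-cn}$ by Hoeffding's inequality.

By the Cauchy–Schwarz inequality and Lemma 1(iii),

$$
E|R_A|\le C\big(\sqrt{M/n}+ne^{-cn}\big)\le C\sqrt\pi .
$$

Thus $E|\sum_A\lambda_AR_A|\le CW\sqrt\pi=o(\|L\|_w)$, and Lemma 2 applies. ∎

The test keeps the fraction of the signal $\Lambda$ given by the cosine of the angle between $L$ and $\theta$. Its score is in effect estimated from all $n$ observations, while the permutations move only of order $M$ of them. Condition (5) makes the estimation error negligible.

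### 3.1 Special Case: JMI

We now let $\theta$ be constant in $z$. This is the logistic model in which $X$ has coefficient $\theta$ and $Z$ enters through an arbitrary function. Let $\ell_0$ be the marginal log odds ratio of $X$ and $Y$.

We also examine the normal branch of Algorithm 1 in [12]. It draws a fixed number of permuted samples and rejects when $T-\bar T^*>u_\alpha\sqrt n\,\hat\sigma$, where $\bar T^*$ is their mean statistic. Here $\hat\sigma^2$ is the average, over the permuted samples, of the sample variance of

$$
\frac1k\sum_s\ln\frac{\hat p^*(x,y|z_s)}{\hat p^*(x|z_s)\,\hat p^*(y|z_s)}\tag{6}
$$

evaluated at the $n$ permuted observations.

**Corollary 1.** *Assume (A) and (B) with constant $\theta$, and let $T=n\widehat{JMI}$.*

*(i) If $\pi\to0$, and $X\perp Z|Y$ or $Y\perp Z|X$, then $E\varphi_T\to\Phi(\Lambda-u_\alpha)$ for either sign of $\theta$.*

*(ii) Let $Z\in\{-1,1\}^k$, $k\to\infty$, $p(z)\le C2^{-k}$ and $|\ell_0|\ge c$. Then*

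$$
E\varphi_T=\Phi\big(\operatorname{sgn}(\theta\ell_0)\Lambda-u_\alpha\big)+o(1).
$$

*(iii) If in (ii) also $\pi\to0$, the normal branch of Algorithm 1 rejects with probability tending to 0.*

*Proof.* For JMI we have $W\le1/\delta$, and the weights of the sets containing a given $z$ sum to 1.

(i) Under either independence assumption every table $p_A$ has log odds ratio $\theta$. Hence $L=\theta$, and (5) holds.

(ii) Fix $x,y$ and let $\Delta_s=p_{\{z_s=1\}}(x,y)-p_{\{z_s=-1\}}(x,y)$. These are Fourier coefficients of the bounded function $z\mapsto2^kp(x,y,z)$. Bessel's inequality gives $\sum_s\Delta_s^2\le C$, so $k^{-1}\sum_s|\Delta_s|\le Ck^{-1/2}$.

Moreover $2p_{\{z_s=\pm1\}}(x,y)=p(x,y)\pm\Delta_s$. The function $\ell$ is scale invariant, and it is Lipschitz on tables with entries at least $\delta^2$. Hence $\|L-\ell_0\|_\infty\le Ck^{-1/2}$. It follows that $\|L\|_w\asymp\sqrt M\to\infty$, so (5) holds and Theorem 1 gives the claim.

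(iii) The proof of Theorem 1 shows that $T-\bar T^*=O_P(\sqrt M)=o_P(\sqrt n)$. Since $M\le Cn^22^{-k}$, we have $k=O(\ln n)$, and Lemma 1(iii) gives $\max_A\eta_A=o_P(1)$. Together with the bound on the $\Delta_s$, this shows that (6) is uniformly within $o_P(1)$ of $\phi(x,y)=\ln[p(x,y)/(p(x)p(y))]$. So $\hat\sigma^2=\operatorname{Var}\phi(X,Y)+o_P(1)$. This variance is bounded away from 0, because $\sum_{x,y}\chi\phi=\ell_0$ and $p(x,y)\ge\delta$. ∎

In case (i) JMI has the power of the best one-sided test without being told the side. The relation $X\perp Z|Y$ is the one that holds in the power experiments of [12] with their parameter $\rho=0$. In case (ii) JMI is optimal if the marginal and conditional associations agree in sign. Under Simpson's reversal its limiting power is below $\alpha$. Part (iii) shows that the plug-in variance is too large for sparse strata. This supports using the empirical variance of the permuted statistics, as was done in Section 5 of [12].

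## 4 OPTIMALITY OF THE CIFE-BASED TEST

### 4.1 Maximin Power

Fix $r\ge1$. Let $Z$ be uniform on $\{-1,1\}^k$ and put $K=2^k$. Let $f(z)\in\mathbb R^d$ have coordinates $\prod_{s\in S}z_s$, $|S|\le r$, so that $d=\sum_{j\le r}\binom kj$ and $Ef(Z)f(Z)^T=I_d$. We consider the laws

$$
p_b(x,y,z)=\frac1{4K}\big(1+\chi(x,y)\,b^Tf(z)\big),\qquad \|b\|=\varepsilon.\tag{7}
$$

In every stratum $X$ and $Y$ are balanced, and their correlation is $b^Tf(z)$. For $r=1$ this is a general additive function of $z$. The direction of $b$ is unknown. We write $E_b$ for expectation under $p_b$, and note that

$$
\pi=1-\frac Kn\Big(1-(1-1/K)^n\Big)\asymp\min(1,n/K).
$$

**Theorem 2.** *Let $k\to\infty$ with $k\le c_0\log_2n$ for a fixed $c_0<2$. Put $t=n\varepsilon^2$ and assume that*

$$
h_n:=t\sqrt{\frac{\pi(1-\pi/2)}{d+t}}\longrightarrow h\in(0,\infty).
$$

*Then the following hold in model (7).*

*(i) For $T=n\hat J_r$ we have $E_b\varphi_T\to\Phi(h-u_\alpha)$ uniformly over $\|b\|=\varepsilon$.*

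*(ii) Every sequence of conditional tests satisfies $\limsup_n\inf_{\|b\|=\varepsilon}E_b\varphi\le\Phi(h-u_\alpha)$.*

*(iii) If $n=o(K)$, every sequence of level $\alpha$ tests that do not use the pairs $(X_i,Y_i)$ of singletons satisfies $\limsup_n\inf_{\|b\|=\varepsilon}E_b\varphi\le\alpha$.*

*Proof.* We write $\tilde O$ for bounds up to a power of $\ln n$. All bounds are uniform in $b$. The numbers $d$, $W$ and $|\mathcal A|$ are $\tilde O(1)$, whereas $M\ge c\min(n,n^{2-c_0})$. Hence $\tilde O(M^{-1/2})=o(1)$.

The definition of $h_n$, with the cases $t\ge d$ and $t<d$ treated separately, gives

$$
t\ge h_n\sqrt d\to\infty,\qquad h_n^2\le\pi t=O(1+\sqrt{\pi d}).\tag{8}
$$

Since $\varepsilon^2=\pi t/M$, we get $|b^Tf|\le\sqrt d\,\varepsilon=\tilde O(M^{-1/2})$. So for large $n$, (7) is a probability law satisfying (A). Also

$$
w\equiv\frac M{16K},\qquad\theta=4\operatorname{artanh}(b^Tf)=4b^Tf+\tilde O(M^{-3/2}),\qquad\|\theta\|_w^2=\pi t+o(1).
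$$

*Step 1: reduction to a quadratic statistic.* Put

$$
g=n^{-1/2}\sum_i\chi(X_i,Y_i)f(Z^{(i)}),\qquad Q=\tfrac12\|g\|^2,\qquad F_A^\circ(q)=\frac{\big(\sum_{x,y}\chi q\big)^2}{2P(Z\in A)}.
$$

By Parseval's identity, the sum of $nF_A^\circ(\hat p_A)$ over the sets $A=\{z_S=a\}$, for a fixed $S$, is $\frac12\sum_{S'\subseteq S}g_{S'}^2$. Möbius inversion in (2) then gives $n\sum_A\lambda_AF_A^\circ(\hat p_A)=Q$.

The derivative of $F-F_A^\circ$ in the direction $\chi$ is $\ell(q)-4\sum\chi q/P(Z\in A)$. Near the constant table $P(Z\in A)/4$, it is bounded by $C$ times the squared distance from that table. By Lemma 1(iii), $\max_A|U_A|=\tilde O_P(\sqrt M)$ and $\max_A\eta_A=\tilde O_P(n^{-1/2})$. So with probability tending to 1,

$$
|(T-T^*)-(Q-Q^*)|\le C\sum_A|\lambda_A||U_A|(\eta_A+\sqrt d\,\varepsilon)^2=\tilde O_P(M^{-1/2}).\tag{9}
$$

*Step 2: Gaussian approximation.* Write $g=g^{(0)}+g^{(1)}$, where

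$$
g^{(0)}=n^{-1/2}\sum_zN_z(2\bar X_z-1)(2\bar Y_z-1)f(z),\qquad g^{(1)}=4n^{-1/2}\sum_zD_zf(z).
$$

The vector $g^{(0)}$ is $\mathcal G$-measurable and contains the contribution of the singletons. Let $\mu=\sqrt n\,b$, so that $\|\mu\|^2=t$.

Lemma 1(ii), applied to each entry, gives $16\sum_zV_zf(z)f(z)^T=MI_d+\tilde O_P(\sqrt M)$. By (4) and Lemma 1(i), given $\mathcal G$ the variable $D_z$ has mean $V_z(4b^Tf(z)+\tilde O(M^{-1}))$ and variance $V_z(1+\tilde O(M^{-1/2}))$. Hence $(g^{(1)}-\pi\mu)/\sqrt\pi$ has conditional mean $\tilde O_P(M^{-1/2})$ and conditional covariance $I_d+\tilde O_P(M^{-1/2})$. The same is true of $g^{(1)*}/\sqrt\pi$.

We use Bentkus's theorem [2]. If $\xi_j\in\mathbb R^d$ are independent and centred and their sum has covariance $I_d$, then on every convex Borel set the law of the sum differs from $N(0,I_d)$ by at most $Cd^{1/4}\sum_jE\|\xi_j\|^3$.

Split each $D_z$ and $D_z^*$ into Bernoulli summands. The third absolute central moment of a Bernoulli variable is at most its variance. With probability tending to 1, the bound is therefore at most $Cd^{1/4}(d/M)^{3/2}\sum_zV_z=\tilde O_P(M^{-1/2})$. The errors in mean and covariance change the Gaussian law by $o_P(1)$ in total variation. Thus, with error $o_P(1)$ uniformly over convex sets,

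$$
\mathcal L(g^{(1)}|\mathcal G)\approx N(\pi\mu,\pi I_d),\qquad\mathcal L(g^{(1)*}|\mathcal G)\approx N(0,\pi I_d).\tag{10}
$$

The vectors $\chi(X_i,Y_i)f(Z^{(i)})$ are independent, with norm $\sqrt d$, mean $b$ and covariance $I_d-bb^T$. The same theorem shows that, unconditionally, $\mathcal L(g)\approx N(\mu,I_d)$.

*Step 3: proof of (i).* By Step 2, $\mu^Tg=t+O_P(\sqrt t)$ and $\mu^Tg^{(1)}=\pi t+O_P(\sqrt t)$. Hence $\mu^Tg^{(0)}=(1-\pi)t+O_P(\sqrt t)$. Put

$$
m_0=\|g^{(0)}\|^2+\pi d,\qquad m_1=\|g^{(0)}+\pi\mu\|^2+\pi d .
$$

Then

$$
m_1-m_0=2\pi\mu^Tg^{(0)}+\pi^2t=\pi(2-\pi)t\,(1+o_P(1)).\tag{11}
$$

For $\zeta\sim N(0,I_d)$, the variable $\frac12\|v+\sqrt\pi\zeta\|^2$ has mean $m/2$ and variance $\pi m-\pi^2d/2$, where $m=\|v\|^2+\pi d$. By rotation, its centred version is distributed as $\sqrt\pi\|v\|\zeta_1+\frac\pi2\sum_j(\zeta_j^2-1)$. So it is asymptotically normal as $d\to\infty$, uniformly in $v$ and $\pi$.

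By (10) and Chebyshev's inequality, $\|g\|=\sqrt{m_1}+O_P(1)$. The unconditional approximation gives $\|g\|=\sqrt{d+t}+O_P(1)$. As $\pi t=o(d)$ by (8), it follows from (11) that both $m_0$ and $m_1$ are $(d+t)(1+o_P(1))$. Both corresponding variances are therefore $\tau^2(1+o_P(1))$, where

$$
\tau^2=\pi(1-\pi/2)(d+t)\ge h_n^2/2 .
$$

Moreover $(m_1-m_0)/(2\tau)=h_n+o_P(1)$ by (11). So $\Psi=(Q-m_0/2)/\tau$ satisfies the distributional assumption of Lemma 2. That lemma and (9) show that both $\varphi_Q$ and $\varphi_T$ have power tending to $\Phi(h-u_\alpha)$. The sequence of vectors $b$ was arbitrary, so the convergence is uniform.

*Step 4: proof of (ii).* Passing to subsequences, we may assume that either $\pi d\to0$ or $\pi d\ge c$. In the first case $d/t\le\pi d/h_n^2\to0$, so $\|\theta\|_w^2=\pi t+o(1)\to h^2$. Theorem 1(i) gives the claim.

In the second case $M\ge cn/d$, so $\varepsilon=\tilde O(n^{-1/2})$. Consider the exponential family

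$$
q_b(x,y,z)=\frac{\exp\big(\chi(x,y)\,b^Tf(z)\big)}{4K\,\psi(b)},\qquad\psi(b)=E\cosh(b^Tf(Z)).
$$

We have $q_b/p_b=1+\tilde O(1/n)$ uniformly. The Kullback–Leibler divergence between the two $n$-sample laws is thus $\tilde O(1/n)$, and every test has the same power under $q_b$ and $p_b$ up to $o(1)$.

Let $\sigma$ be the uniform measure on the sphere $\|b\|=\varepsilon$, and give $b$ the prior proportional to $\psi(b)^n\,\sigma(db)$. The resulting mixture of the laws $q_b^{\otimes n}$ has density proportional to

$$
\int\exp(\sqrt n\,b^Tg)\,\sigma(db)
$$

with respect to $p_0^{\otimes n}$. This is an increasing function of $Q$. Under $p_0$ the conditional law of the counts given $\mathcal G$ is the permutation law. By the Neyman–Pearson lemma, applied given $\mathcal G$, the test $\varphi_Q$ maximizes the prior average of the power among conditional tests. The minimal power of a conditional test is thus at most the average power of $\varphi_Q$, which tends to $\Phi(h-u_\alpha)$ by Step 3.

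*Step 5: proof of (iii).* Let $b=\varepsilon d^{-1/2}\omega$ and $b'=\varepsilon d^{-1/2}\omega'$, with $\omega,\omega'$ independent and uniform on $\{-1,1\}^d$. Condition on the values $Z^{(i)}$, whose law does not depend on $b$. For the pairs $(X_i,Y_i)$ that are not singletons, the mixture likelihood ratio has second moment under $p_0$ equal to

$$
E_{\omega,\omega'}\prod_{i:\,N_{Z^{(i)}}\ge2}\Big(1+b^Tf(Z^{(i)})\,b'^Tf(Z^{(i)})\Big)\le E_{\omega,\omega'}\,e^{\omega^TH\omega'}.
$$

Here $H=(\varepsilon^2/d)\sum_zN_z'f(z)f(z)^T$ and $N_z'=N_z1\{N_z\ge2\}$. Since $\cosh u\le e^{u^2/2}$, the right side does not decrease when $\omega'$ and then $\omega$ are replaced by standard normal vectors. If the Frobenius norm satisfies $\|H\|_F<1$, the second moment is therefore at most

$$
\det(I_d-H^2)^{-1/2}\le(1-\|H\|_F^2)^{-1/2}.
$$

We have $N_z'\le N_z(N_z-1)$ and $N_z'^2\le2N_z(N_z-1)$. Hence $EN_z'^2\le2n^2/K^2$, and $EN_z'N_{z'}'\le n^4/K^4$ for $z\ne z'$. Also $\sum_{z,z'}(f(z)^Tf(z'))^2=K^2d$ and $M\asymp n^2/K$. By (8),

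$$
E\|H\|_F^2\le C\varepsilon^4\Big(M+\frac{M^2}d\Big)\le\frac{C(\pi t)^2}d\le C\Big(\frac1d+\pi\Big)\to0 .
$$

The conditional total variation distance between the mixture and the null law thus tends to 0 in probability, and hence in mean. The average power of the test is at most $\alpha+o(1)$. ∎

### 4.2 Adaptation and the Choice of Parameters

Let $\Pi_n(b)$ be the power of the best conditional test against $p_b$, constructed with knowledge of $b$. Call a sequence of conditional tests *adaptive* if $\sup_{\|b\|=\varepsilon}(\Pi_n(b)-E_b\varphi)\to0$.

**Corollary 2.** *Let the assumptions of Theorem 2 hold.*

*(i) An adaptive sequence exists if and only if $nk^r=o(2^k)$. In that case the test based on $\hat J_r$ is adaptive.*

*(ii) Let $r=1$, $nk^2=o(2^k)$ and $1/k\le\gamma\le1$. For any $\beta$, the test based on $T=n\hat J^{\beta,\gamma}$ satisfies*

$$
\inf_{\|b\|=\varepsilon}E_b\varphi_T=\Phi\!\left(\frac{2\sqrt\gamma}{1+\gamma}\,h-u_\alpha\right)+o(1).
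$$

*Proof.* (i) The condition is equivalent to $\pi d\to0$. If it holds, then $\pi t\to h^2$ as in Step 4, and Theorems 1(i) and 2(i) give adaptivity.

Otherwise $\pi d\ge c$ along a subsequence. There $d/t=\pi d/(\pi t)$ is bounded away from 0 by (8). Since $\pi t\ge h_n^2(1+d/t)$, we get $\liminf\pi t>h^2$. By (10) and Lemma 2, the permutation test based on $\mu^Tg^{(1)}$ has power $\Phi(\sqrt{\pi t}-u_\alpha)+o(1)$ at $b$. By Theorem 2(ii), no conditional test achieves this for all $b$.

(ii) Write $b^Tf(z)=b_0+\sum_sb_sz_s$. The marginal table has log odds ratio $4\operatorname{artanh}b_0$, and the table on $\{z_s=\pm1\}$ has log odds ratio $4\operatorname{artanh}(b_0\pm b_s)$. Hence

$$
L(z)=4\Big(b_0+\gamma\sum_sb_sz_s\Big)+\tilde O(M^{-3/2}).
$$

Put $v=(b_0^2+\gamma^2\sum_sb_s^2)/\varepsilon^2$, which ranges over $[\gamma^2,1]$. Then $\|L\|_w=h\sqrt v\,(1+o(1))$, $\|L\|_\infty=\tilde O(M^{-1/2})$ and $W\le3k\gamma$. Since $k\sqrt\pi\to0$, condition (5) holds.

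As $b_0^2+\gamma\sum_sb_s^2=\varepsilon^2(v+\gamma)/(1+\gamma)$, we obtain

$$
\frac{\langle L,\theta\rangle_w}{\|L\|_w}=h\,\frac{v+\gamma}{(1+\gamma)\sqrt v}+o(1).
$$

The leading term is smallest at $v=\gamma$, and Theorem 1(ii) completes the proof. ∎

In the setting of part (ii), the worst-case power is optimal for $\gamma=1$. For the JMI value $\gamma=1/k$ it tends to $\alpha$.

## 5 CONCLUSIONS

Observations that no permutation moves can still determine the power of a reduced-order test, because they supply its score. In the balanced model (7), CIFE and its higher-order versions attain the exact limiting maximin power of permutation tests. When $nk^r=o(2^k)$, they lose nothing by not knowing the alternative. With confounding, Theorem 1 shows that the learned score reflects marginal associations, which can be right or wrong.

The results are restricted to binary $X$ and $Y$ and to local alternatives. Optimality is proved within the class of conditional tests, and the maximin statement is proved only for model (7). Larger alphabets, and reduced-order statistics that remain optimal under confounding, are natural subjects for further work.
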